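# Gaussian and Frozen Fluctuations in Dependent Random Fields, and Efficient Inference without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study statistics such as magnetizations, energies and subgraph counts in random fields whose single-site conditional laws are smooth to second order. Nothing is assumed about temperature, signs, sparsity or mixing, and the sample may come from any metastable state. We prove a convolution theorem: a statistic fluctuating on the central limit scale is the sum of a conditionally centered part, which is mixed Gaussian, and a conditionally independent part that is frozen under Glauber dynamics. Hence the central limit theorem holds in every pure state, and a spectral gap implies it with a polynomial rate. The variance of the Gaussian part is the exact information bound for estimation when the state is unknown. One Newton step of Monte Carlo maximum likelihood, using short chains started at the data, comes arbitrarily close to this bound. Its confidence sets are valid uniformly through phase transitions.

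**Keywords:** Convolution theorem, exponential random graph model, Glauber dynamics, Ising model, metastability, pseudolikelihood.

## 1. Introduction

A Gibbs measure on a network is usually observed once, and its likelihood cannot be evaluated. Inference therefore tends to rest on conditionally centered sums, chiefly the score of Besag's pseudolikelihood [2]. Comets and Janžura [6] proved a studentized central limit theorem (CLT) for such sums on lattices, regardless of phase transitions. Deb [7] recently obtained Gaussian scale mixture limits for sparse and dense networks alike, and derived limit laws for the maximum pseudolikelihood estimator (MPLE).

Two questions remain. First, how do the statistics themselves fluctuate, without conditional centering? Available CLTs use positive correlations [25, 9, 23], Dobrushin-type conditions [20] or mean-field structure [18]. Second, how accurately can the parameters be estimated? Efficient procedures are known in special regimes, including high-temperature lattices [15], dense regular graphs [7] and subcritical random graphs [24]. The general-purpose candidate is Monte Carlo maximum likelihood [11], but its usual justification needs a Markov chain to mix, which can take exponential time [3].

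We answer both questions at essentially the level of generality of [7]. Let $F$ be a statistic, and let $P_t=e^{tL}$ be the semigroup of Glauber dynamics. Our starting point is the identity
$$F=-L\int_0^tP_rF\,dr+P_tF. \tag{1.1}$$
The first term is a conditionally centered sum. We show that as $t$ grows it absorbs all the fluctuations of $F$ that the dynamics can move, and becomes conditionally independent of what is left.

### 1.1. Main contributions

1. **A convolution theorem.** Every limit law of a smooth statistic has the form $\chi^{1/2}Z+R$, with $Z$ standard Gaussian and independent of $(\chi,R)$. Here $R$ is the limit of a frozen variable, and $\chi$ is given by a Green–Kubo formula (Theorem 2.1). The law of $R$ can be arbitrary.
2. **CLTs for uncentered statistics.** Away from criticality, every metastable state splits into metastable states in which the ordinary CLT holds (Corollary 2.2). The CLT holds in every pure state (Corollary 2.3), with a polynomial rate under a spectral gap (Theorem 2.4).
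3. **Inference without mixing.** A short-run version of Monte Carlo maximum likelihood is asymptotically mixed normal. Its Wald sets are valid at critical points and at phase coexistence, without the variance positivity condition of [7] (Theorem 3.1).
4. **The efficiency bound.** When the state is unknown, the optimal asymptotic covariance is $\chi^{-1}$. The same estimator attains it as its run length grows (Theorem 3.2).

### 1.2. Organization

Section 2 states the fluctuation results and Section 3 the statistical ones. Section 4 shows how to check the assumptions, Section 5 gives applications, and Section 6 outlines the argument. Proofs are in the Appendix.

## 2. Main result

Let $\mathcal B$ be a Polish space and $\mathbb P_N$ a probability measure on $\mathcal B^N$. Fix versions $\mu_i(\cdot\mid\sigma)$ of the conditional law of $\sigma_i$ given the other coordinates, defined for every $\sigma$ and free of $\sigma_i$.

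Write $\nabla_j$ for the increment caused by changing the $j$-th coordinate. Suprema run over $\sigma$ and the new values, and indices sharing a subscript are distinct. We write $|\cdot|$ for the Euclidean norm, $\|m\|_{\rm TV}=\sup_A|m(A)|$, $\Rightarrow$ for weak convergence, and $Z$ for a standard Gaussian vector.

**Assumption 2.1** (Smoothness of conditional laws). Let $Q_{ij}=\sup\|\nabla_j\mu_i\|_{\rm TV}$ and $Q_{ijk}=\sup\|\nabla_j\nabla_k\mu_i\|_{\rm TV}$. For some $K\ge1$ free of $N$,
$$\max_i\sum_jQ_{ij}\le K,\qquad \max_j\sum_iQ_{ij}\le K,\qquad \max_j\sum_{i,k}Q_{ijk}\le K .$$

The constant $K$ may be arbitrarily large. This is a total variation version of the first two orders of [7, Assumption 2.2].

For $f:\mathcal B^N\to\mathbb R^p$ put $\delta_jf=\sup|\nabla_jf|$, $\delta_{jk}f=\sup|\nabla_j\nabla_kf|$, and
$$[f]=\sqrt N\max_j\delta_jf,\qquad \|f\|=[f]+\sqrt N\max_j\sum_k\delta_{jk}f .$$
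A sequence $F_N$ is *smooth* if $\sup_N\|F_N\|<\infty$. The basic example is $N^{-1/2}\sum_i\sigma_i$ for bounded spins.

Let $\sigma^{(i)}$ be obtained from $\sigma$ by redrawing coordinate $i$ from $\mu_i(\cdot\mid\sigma)$, and let $\mathsf E_i$ be the corresponding Markov kernel. Define
$$D_if=f-\mathsf E_if,\qquad L=-\sum_iD_i,\qquad P_t=e^{tL},\qquad \Gamma(f,g)=\sum_i\mathsf E_i\big[D_if\,(D_ig)^\top\big].$$
Thus $P_t$ updates each site at rate one. The statistic studied in [7] is $-Lu$ for $u=N^{-1/2}\sum_ic_ig(\sigma_i)$.

**Definition 2.1** (Metastable states). A sequence of laws $\nu_N$ on $\mathcal B^N$ is *metastable* if
$$\varepsilon(\nu_N):=N^{-1/2}\sum_i\|\nu_N-\nu_N\mathsf E_i\|_{\rm TV}\to0 .$$

The measure $\mathbb P_N$ has $\varepsilon=0$. Other examples are its restrictions to wells, however unlikely these are, and the output of a chain run for polynomial time (Proposition 4.2). Closely related notions were introduced in [16, 21]. From now on $\sigma\sim\nu_N$.

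**Definition 2.2** (Slow and frozen variables). For a vector-valued function $Y$ of $\sigma$, set
$$\mathcal I(Y)=N^{-1/2}\sum_i\mathbb E|Y(\sigma^{(i)})-Y(\sigma)|,\qquad \mathcal E(Y)=\frac12\sum_i\mathbb E|Y(\sigma^{(i)})-Y(\sigma)|^2 .$$
A sequence $Y_N$ is *slow* if $\mathcal I(Y_N)\to0$, and *frozen* if $\mathcal E(Y_N)\to0$. Since $\mathcal I^2\le2\mathcal E$, frozen sequences are slow.

For smooth $F_N$, define the random matrices
$$\kappa_N(t)=\Gamma(P_tF_N,F_N),\qquad \chi_N(t)=\int_0^t\kappa_N(r)\,dr .$$

**Assumption 2.2** (Convergence of the response). $\kappa_N\Rightarrow\kappa$ in $C([0,\infty);\mathbb R^{p\times p})$.

We will see that $\kappa_N$ is always tight, so this assumption only selects a subsequence. Put $\chi(t)=\int_0^t\kappa$, and define the *dynamic susceptibility*
$$\chi=\int_0^\infty\kappa(r)\,dr .$$
We write $\chi<\infty$ if its trace is almost surely finite.

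For a function $\Sigma$ of $\kappa$, we say that $X_N\Rightarrow\mathcal N(0,\Sigma)$ *stably* if the following holds. For every slow $Y_N$, along every subsequence on which $(\kappa_N,Y_N)\Rightarrow(\kappa,Y)$, we have $(X_N,\kappa_N,Y_N)\Rightarrow(\Sigma^{1/2}Z,\kappa,Y)$ with $Z$ independent of $(\kappa,Y)$.

**Theorem 2.1** (Convolution theorem). *Suppose Assumptions 2.1 and 2.2 hold, $\nu_N$ is metastable and $F_N$ is smooth.*

*(a) Almost surely, $\kappa(t)$ is symmetric, positive semidefinite and nonincreasing in $t$. For each $t$,*
$$G_N(t):=F_N-P_tF_N\ \Rightarrow\ \mathcal N\big(0,\,2\chi(t)-\chi(2t)\big)\quad\text{stably}.$$

*(b) We have $\chi<\infty$ if and only if $F_N-Y_N$ is tight for some slow $Y_N$. In that case there are $t_N\to\infty$ such that $R_N=P_{t_N}F_N$ is frozen and*
$$F_N-R_N\ \Rightarrow\ \mathcal N(0,\chi)\quad\text{stably}.$$

*(c) If $F_N-a_N\Rightarrow X$ for constants $a_N$, then $\chi<\infty$ and*
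$$X\overset d=\chi^{1/2}Z+R,$$
*where $(\chi,R)$ is independent of $Z$ and $R$ is a subsequential limit of $R_N-a_N$.*

By (b), $\chi$ is infinite only when $F_N$ exceeds the central limit scale even after any slow centering. We call this case critical. In all other cases, fixing the frozen variables restores the ordinary CLT. Let $d_{\rm BL}$ be the bounded Lipschitz distance.

**Corollary 2.2** (Decomposition into Gaussian states). *In the setting of Theorem 2.1, let $\chi<\infty$. There are countable partitions $\mathcal C_N$ of $\mathcal B^N$, vectors $r_C$ and covariance matrices $\chi_C$ such that, with $\nu_C=\nu_N(\cdot\mid C)$,*
$$\sum_{C\in\mathcal C_N}\nu_N(C)\Big\{\varepsilon(\nu_C)+d_{\rm BL}\big(\mathrm{Law}_{\nu_C}(F_N),\mathcal N(r_C,\chi_C)\big)\Big\}\to0 .$$

Call $\nu_N$ *pure* if every uniformly bounded frozen sequence has variance tending to zero.

**Corollary 2.3** (CLT in pure states). *In the setting of Theorem 2.1, let $\nu_N$ be pure. Then $\chi$ is finite and deterministic, and $F_N-a_N\Rightarrow\mathcal N(0,\chi)$ for some constants $a_N$.*

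A bounded Poincaré constant implies purity and also gives a rate in the Wasserstein distance $d_W$.

**Theorem 2.4** (A spectral gap implies the CLT). *Let Assumption 2.1 hold and $\nu_N=\mathbb P_N$. Suppose $\mathrm{Var}f\le\tau\mathcal E(f)$ for all $f$, where $\tau\ge1$. If $F$ is real with $\|F\|\le1$ and $s^2=\mathrm{Var}F>0$, then*
$$d_W\Big(\frac{F-\mathbb EF}{s},Z\Big)\le C_K\,(1+\tau s^{-3})\,N^{-1/(2+4K\tau)} .$$
*Moreover $s\ge\mathcal E(F)/\sqrt{1+K}$. If $\tau$ is bounded, then $\chi=\lim\mathrm{Cov}(F_N)$ in Theorem 2.1.*

**Remark 2.1** (Comparison with earlier work). Holley and Stroock [14] derived CLTs from the dynamics of rapidly ergodic lattice systems. Reinert and Ross [27] used the Glauber generator in Stein's method under contraction. Theorem 2.1 needs no ergodicity. The idea that conserved quantities separate static from dynamic susceptibility goes back to Mazur [22], at the level of variances. Here it is a statement about limit laws, with $\mathrm{Cov}X=\mathbb E\chi+\mathrm{Cov}R$ whenever $X$ has second moments.

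## 3. Efficient inference from a single sample

Consider an exponential family $d\mathbb P_\theta\propto e^{\theta^\top H}d\mathbb P_0$ on $\mathcal B^N$, with $\theta\in\mathbb R^p$. Suppose Assumption 2.1 holds uniformly on compact sets of $\theta$, and that $F_N=H/\sqrt N$ is smooth.

We observe one $\sigma\sim\nu_N$, where $\nu_N$ is metastable for $\mathbb P_{\theta_N}$ and $\theta_N$ is any bounded sequence. The objects of Section 2 are computed at $\theta_N$. The only further condition is
$$\kappa_N(0)^{-1}=O_P(1). \tag{3.1}$$
The matrix $-N\kappa_N(0)$ is the Hessian of the log-pseudolikelihood, so (3.1) is the identifiability condition in [7, Proposition 3.1].

Fix a run length $t>0$ and let $M=M_N\to\infty$ at any rate.

1. Compute the MPLE $\tilde\theta$.
2. Run $M$ independent Glauber chains with parameter $\tilde\theta$ for time $t$, all started at $\sigma$.
3. Let $\bar H$ be the sample mean of $H$ at time $t$, and $\hat I$ the sample covariance of $H$ at time $t/2$.

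With $q_\alpha$ the upper $\alpha$-quantile of $|Z|^2$, set
$$\hat\theta_t=\tilde\theta+\hat I^{-1}\big(H(\sigma)-\bar H\big),\qquad \mathcal W_t=\big\{\theta:(\hat\theta_t-\theta)^\top\hat I(\hat\theta_t-\theta)\le q_\alpha\big\}.$$
Step 2 takes $MtN$ single-site updates on average.

**Theorem 3.1** (Validity without mixing). *Under the conditions above, for every $t>0$,*
$$\liminf_N\mathbb P(\theta_N\in\mathcal W_t)\ge1-\alpha .$$
*If Assumption 2.2 also holds, then*
$$\sqrt N(\hat\theta_t-\theta_N)\Rightarrow\Omega_t^{1/2}Z,\qquad \Omega_t=\chi(t)^{-1}\big(2\chi(t)-\chi(2t)\big)\chi(t)^{-1}\preceq\chi(t)^{-1},$$
*with $Z$ independent of $\kappa$. If $\chi<\infty$, then as $t\to\infty$ we have $\Omega_t\to\chi^{-1}$, and the limiting coverage tends to $1-\alpha$.*

Since $\theta_N$ and $\nu_N$ are arbitrary, coverage is uniform over compact parameter sets on which (3.1) holds uniformly. These sets may contain critical points.

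The next theorem shows that $\chi^{-1}$ cannot be improved. A *loss* is a bounded, continuous, even function $\ell:\mathbb R^p\to[0,\infty)$ with convex sublevel sets.

**Theorem 3.2** (Efficiency). *Suppose also that Assumption 2.2 holds and $\chi<\infty$. There are laws $\nu_{N,h}$, $h\in\mathbb R^p$, with $\nu_{N,0}=\nu_N$, which are metastable for $\mathbb P_{\theta_N+h/\sqrt N}$ uniformly on bounded sets of $h$ and have the following property. For a loss $\ell$ and a possibly randomized estimator $T$, let*
$$\mathcal R_{N,b}(T)=\sup_{|h|\le b}\mathbb E_{\nu_{N,h}}\,\ell\big(\sqrt N(T-\theta_N)-h\big).$$
*Then every sequence of estimators $T_N$ satisfies*
$$\lim_{b\to\infty}\liminf_N\mathcal R_{N,b}(T_N)\ \ge\ \mathbb E\,\ell(\chi^{-1/2}Z),$$
*whereas for every $b$,*
$$\lim_{t\to\infty}\lim_N\mathcal R_{N,b}(\hat\theta_t)=\mathbb E\,\ell(\chi^{-1/2}Z).$$

In semiparametric language, the law of the frozen variables is a nuisance parameter, and $F_N-R_N$ is the efficient score. Under a spectral gap, $\chi$ is the Fisher information per site by Theorem 2.4, and the bound is the classical one.

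**Remark 3.1** (Criticality is exceptional). Let $\nu_N=\mathbb P_\theta$. Since $\mathrm{Var}_\theta F_{N,a}=\partial_{\theta_a}\mathbb E_\theta H_a/N$ and $H/N$ has bounded oscillation, the integral of $\mathrm{tr}\,\mathrm{Cov}_\theta F_N$ over a box is bounded in $N$. By Fatou's lemma and Theorem 2.1(b), $\chi<\infty$ at almost every $\theta$ at which Assumption 2.2 holds.

**Remark 3.2** (Related estimators). The equation $H=P_tH$ is a time-invariance estimating equation [1], known in machine learning as contrastive divergence [13]. Its near-optimality was proved in [12] for independent samples under a mixing assumption. Consistency of pseudolikelihood from many metastable samples is studied in [16]. We know of no earlier one-sample limit theory or efficiency bound in this setting.

## 4. How to verify the assumptions?

Assumption 2.1 holds for every Markov random field of bounded degree $\Delta$, with $K=2\Delta^2$. Hard constraints are allowed. For dense models there is a direct criterion, in which $\delta_{ijk}$ denotes the third-order analogue of $\delta_{ij}$.

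**Proposition 4.1.** *Let $d\mathbb P_N\propto e^{\mathcal H}d\varrho^{\otimes N}$. Then $Q_{ij}\le\delta_{ij}\mathcal H$ and $Q_{ijk}\le\delta_{ijk}\mathcal H+\delta_{ij}\mathcal H\,\delta_{ik}\mathcal H$.*

*In particular, let spins lie in $[-1,1]$, and let $\mathcal H=\sum_SJ_S\prod_{i\in S}\sigma_i$ have bounded degree with $\max_i\sum_{S\ni i}|J_S|=O(1)$. Then Assumption 2.1 holds and $\mathcal H/\sqrt N$ is smooth.*

**Proposition 4.2.** *(a) For any event $C$ of positive probability,*
$$\varepsilon(\mathbb P_N(\cdot\mid C))=N^{-1/2}\sum_i\mathbb P_N(\sigma^{(i)}\notin C\mid\sigma\in C).$$

*(b) For any initial law $\nu$, the law $\bar\nu=T^{-1}\int_0^T\nu P_s\,ds$ satisfies $\varepsilon(\bar\nu)^2\le\mathrm{KL}(\nu\|\mathbb P_N)/(2T)$.*

Part (b) is the entropy dissipation argument of [21]. For the polynomial models above with finitely many spin values, $\mathrm{KL}=O(N)$. A chain stopped at a uniform time in $[0,T]$ with $T\gg N$ is therefore metastable, whatever its starting point.

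## 5. Main applications

### 5.1. Ising models

Let
$$\mathbb P_N(\sigma)\propto\exp\Big(\frac\beta2\sigma^\top J\sigma+\sum_iB_i\sigma_i\Big),\qquad\sigma\in\{\pm1\}^N .$$
Here $J$ is symmetric with zero diagonal and bounded absolute row sums, and the $B_i$ are bounded. By Proposition 4.1, Theorem 2.1 applies at every $\beta$, including to spin glasses of bounded degree.

If $w=|\beta|(\lambda_{\max}(J)-\lambda_{\min}(J))<1$, the Poincaré inequality holds with $\tau=1/(1-w)$ [8]. Theorem 2.4 then gives the following, with no mean-field or sign assumption.

**Corollary 5.1.** *Suppose $w$ is bounded away from one from below, $\max_i|c_i|=O(1)$ and $\liminf N^{-1}\sum_ic_i^2>0$. Then $\sum_ic_i\sigma_i$, once standardized, is within Wasserstein distance $O(N^{-a})$ of $\mathcal N(0,1)$ for some $a>0$.*

The spectral gaps that [5] obtains from spectral independence can be used in the same way.

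In dense models, $\chi$ can be computed in any nondegenerate well. Take $B_i\equiv B$, $\theta=(\beta,B)$ and $H=(\frac12\sigma^\top J\sigma,\sum_i\sigma_i)$.

**Proposition 5.2.** *Let $\max|J_{ij}|=O(1/N)$. Let $x$ solve $x_i=\tanh(\beta(Jx)_i+B)$, and put $V=\mathrm{diag}(1-x_i^2)$ and $U=(Jx,\mathbf 1)\in\mathbb R^{N\times2}$. Suppose $(I-\beta JV)^{-1}$ has bounded spectral norm and*
$$N^{-1}U^\top(V^{-1}-\beta J)^{-1}U\to\Sigma .$$
*If $\nu_N$ is metastable and $|J(\sigma-x)|^2=o_P(N)$, then $(H(\sigma)-H(x))/\sqrt N\Rightarrow\mathcal N(0,\Sigma)$, and $\chi=\Sigma$.*

Here $\Sigma$ is the Hessian in $\theta$ of the mean-field free energy of the well. The joint MPLE has the sandwich covariance
$$N(U^\top VU)^{-1}U^\top(V-\beta VJV)U(U^\top VU)^{-1}.$$
When $V^{-1}\succ\beta J$, Cauchy–Schwarz shows that this is at least $N(U^\top(V^{-1}-\beta J)^{-1}U)^{-1}$. Equality requires $\beta JV$ to preserve the column space of $U$. The estimator $\hat\theta_t$ closes this gap as $t\to\infty$.

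### 5.2. Exponential random graph models

Take the $N=\binom n2$ edge indicators as spins. Let $H_k$ be $n^{2-v_k}$ times the number of injective homomorphisms from a fixed graph on $v_k$ vertices. Proposition 4.1 applies for coefficients of any size and sign, so Theorem 2.1 describes all subgraph counts.

For the edge coefficient, (3.1) holds automatically, because conditional edge probabilities stay away from $0$ and $1$. With the other coefficients known, Theorem 3.1 thus gives confidence intervals that are valid uniformly on every compact parameter set, with no further hypothesis.

In the subcritical regime, Theorem 2.4 and the Poincaré inequality of [10] recover the CLT of [9], though not the optimal rate of [20]. At every parameter, limit theorems for the edge count also hold in a local form.

**Proposition 5.3.** *Let $\mathcal B=\{0,1\}$, let Assumption 2.1 hold with all $\mu_i(1\mid\sigma)\in[\eta,1-\eta]$ for some $\eta>0$, and let $\nu_N$ be metastable. Put $S=\sum_i\sigma_i$, and let $\xi$ be an independent uniform variable on $[0,1]$. If $(S+\xi-a_N)/\sqrt N$ converges weakly, then it converges in total variation.*

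### 5.3. The frozen part, and sharpness

*Every law with a Gaussian factor occurs.* Let $p=1$ and suppose $\kappa(0)$ is bounded below by a positive constant. Then so is $\chi$, since $\kappa$ is uniformly Lipschitz near zero. Every limit in Theorem 2.1(c) therefore has a nondegenerate Gaussian convolution factor.

Conversely, let $\sigma_i=(\xi_i,\eta_i)$. The $\xi_i$ are independent fair signs, and the $\eta_i$ are i.i.d. Bernoulli($\pi$) given a uniform $\pi$. Then $Q_{ij}=1/(N+1)$ and $Q_{ijk}=0$. The statistic
$$sN^{-1/2}\sum_i\xi_i+\psi_N(\bar\eta)$$
is smooth if $|\psi_N'|+|\psi_N''|\le\sqrt N$. If $\psi_N$ approaches a quantile function slowly enough, the limit is $sZ+R$ with any prescribed law for $R$.

*The CLT can fail on an interval of parameters.* Take $N=n^2$ and $n$ independent low-temperature Curie–Weiss blocks of size $n$, with field $\theta-k/n$ on block $k$. Then $F_N=N^{-1/2}\sum_i\sigma_i$ is the sum of the block averages. For $\theta\in(0,1)$, the average in a block with $|k-n\theta|\le1$ has nondegenerate two-point subsequential limits. By Cramér's decomposition theorem, no centering of $F_N$ has a Gaussian limit. Theorem 3.1 still applies at every $\theta$.

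*The second-order condition cannot be dropped.* Let $\mathbb P_N\propto\exp(\cos F_N)$ on $\{\pm1\}^N$, with $F_N=N^{-1/2}\sum_i\sigma_i$. Then $Q_{ij}=O(1/N)$, and $\tau$ is bounded by comparison with the uniform measure. Yet the limit density of $F_N$ is proportional to $e^{\cos x-x^2/2}$.

*Row sums cannot be replaced by a spectral norm.* Take the zero-field star with $J_{1i}=N^{-1/2}$ and $0<\beta<1/2$. Then $\tau$ is bounded by [8], but $N^{-1/2}\sum_i\sigma_i\Rightarrow Z+\beta\sigma_1$.

## 6. Discussion and proof overview

The proof never asks the dynamics to contract. It has four steps.

1. **Smoothness survives finite time.** The seminorm $\|P_tF\|$ grows at most exponentially, so both terms in (1.1) are smooth. The first-order estimate is classical [19, Chapter I].
2. **A Stein identity holds given any slow variable.** It makes smooth conditionally centered sums conditionally Gaussian. This is a discrete counterpart of the stable convergence argument of Nourdin and Nualart [26], with a tail bound in the spirit of Chatterjee [4].
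3. **Gaussianity forces reversibility in the limit.** A covariance matrix must be symmetric and positive semidefinite. These facts show that $\Gamma(P_sF,P_tF)$ asymptotically depends only on $s+t$ and decreases. When $\chi<\infty$ it decreases to zero, so $P_tF$ freezes.
4. **Tilting by the Gaussian part changes the parameter.** It differs from tilting by $F$ only through a frozen factor, which preserves metastability. This gives a least favorable family that is locally asymptotically mixed normal in the sense of [17].

The results have three limitations. They exclude the Sherrington–Kirkpatrick model, whose row sums diverge. At critical points they give valid confidence sets but not the optimal rate. Finally, Theorem 3.2 treats the state as unknown. If the sample is known to be in exact equilibrium, the frozen part may carry further information.

## References

[1] Baddeley, A. J. (2000). Time-invariance estimating equations. *Bernoulli* 6.

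[2] Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician* 24.

[3] Bhamidi, S., Bresler, G. and Sly, A. (2011). Mixing time of exponential random graphs. *Ann. Appl. Probab.* 21.

[4] Chatterjee, S. (2007). Estimation in spin glasses: a first step. *Ann. Statist.* 35.

[5] Chen, Z., Liu, K. and Vigoda, E. (2021). Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. *STOC*.

[6] Comets, F. and Janžura, M. (1998). A central limit theorem for conditionally centred random fields with an application to Markov fields. *J. Appl. Probab.* 35.

[7] Deb, N. (2025). Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields. arXiv preprint.

[8] Eldan, R., Koehler, F. and Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields* 182.

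[9] Fang, X., Liu, S.-H., Shao, Q.-M. and Zhao, Y.-K. (2025). Normal approximation for exponential random graphs. *Probab. Theory Related Fields*.

[10] Ganguly, S. and Nam, K. (2024). Sub-critical exponential random graphs: concentration of measure and some applications. *Trans. Amer. Math. Soc.* 377.

[11] Geyer, C. J. and Thompson, E. A. (1992). Constrained Monte Carlo maximum likelihood for dependent data. *J. Roy. Statist. Soc. Ser. B* 54.

[12] Glaser, P., Huang, K. H. and Gretton, A. (2024). Near-optimality of contrastive divergence algorithms. *NeurIPS*.

[13] Hinton, G. E. (2002). Training products of experts by minimizing contrastive divergence. *Neural Comput.* 14.

[14] Holley, R. and Stroock, D. (1979). Central limit phenomena of various interacting systems. *Ann. of Math.* 110.

[15] Janžura, M. (1997). Asymptotic results in parameter estimation for Gibbs random fields. *Kybernetika* 33.

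[16] Jayakumar, A., Lokhov, A. Y., Misra, S. and Vuffray, M. (2024). Discrete distributions are learnable from metastable samples. arXiv preprint.

[17] Jeganathan, P. (1982). On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal. *Sankhyā Ser. A* 44.

[18] Lee, S., Deb, N. and Mukherjee, S. (2025). Fluctuations in random field Ising models. arXiv preprint.

[19] Liggett, T. M. (1985). *Interacting Particle Systems*. Springer.

[20] Liu, H.-L., Liu, S.-H. and Lu, D. (2026). Fluctuations of subgraph counts in exponential random graphs. arXiv:2610.28078.

[21] Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A. and Wu, D. X. (2024). Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *FOCS*.

[22] Mazur, P. (1969). Non-ergodicity of phase functions in certain systems. *Physica* 43.

[23] Mukherjee, S. and Winstein, V. (2026). Approximate FKG inequalities for phase-bound spin systems, with applications to central limit theorems for exponential random graphs. arXiv:2601.07169.

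[24] Mukherjee, S., Bhowal, S., Chatterjee, A. and Bhattacharya, B. B. (2026). Ising models on inhomogeneous random graphs: inference, local asymptotic minimaxity, and limit of experiments. arXiv:2606.07065.

[25] Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74.

[26] Nourdin, I. and Nualart, D. (2010). Central limit theorems for multiple Skorokhod integrals. *J. Theoret. Probab.* 23.

[27] Reinert, G. and Ross, N. (2019). Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. *Ann. Appl. Probab.* 29.

[28] Röllin, A. and Ross, N. (2015). Local limit theorems via Landau–Kolmogorov inequalities. *Bernoulli* 21.

## Appendix A. Proof of the main result

Constants may depend on $K$, dimensions, smoothness bounds, test functions and fixed times, but not on $N$. We often drop the index $N$. We repeatedly use $|m(f)|\le\|m\|_{\rm TV}\,\mathrm{osc}f$ for a signed measure $m$ of mass zero.

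Put $\tilde\Gamma(f,g)=\sum_iD_if\,(D_ig)^\top$, so that $\mathcal E(f)=\frac12\mathbb E\,\mathrm{tr}(\Gamma+\tilde\Gamma)(f,f)$. Call $\Phi$ *macroscopic* if $[\Phi]=O(N^{-1/2})$. Macroscopic sequences are frozen.

### A.1. Preparatory results

**Lemma A.1.** *We have $[P_tf]\le e^{Kt}[f]$, $\|P_tf\|\le e^{2Kt}\|f\|$ and $[Lf]\le(1+K)\|f\|$. Also*
$$|\Gamma(f,g)|\le[f][g],\qquad[\Gamma(f,g)]+[\tilde\Gamma(f,g)]\le C_K\|f\|\|g\|N^{-1/2}.$$

*Proof.* The function $\mathsf E_if$ is free of $\sigma_i$. For $j,k\ne i$, the discrete product rule gives
$$\delta_j\mathsf E_if\le\delta_jf+Q_{ij}\delta_if,\qquad \delta_{jk}\mathsf E_if\le\delta_{jk}f+Q_{ij}\delta_{ik}f+Q_{ik}\delta_{ij}f+Q_{ijk}\delta_if. \tag{A.1}$$
Let $a=\max_j\delta_jf$ and $b=\max_j\sum_k\delta_{jk}f$. For $r\le1/N$, the operator $I+rL=(1-rN)I+r\sum_i\mathsf E_i$ is a convex combination. By (A.1) it increases $a$ by at most $rKa$, and $b$ by at most $rK(2b+a)$. The first two claims follow from $P_t=\lim_n(I+tL/n)^n$.

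Likewise $|D_if|\le\delta_if$, $\delta_iD_if=\delta_if$, and $\delta_jD_if\le\delta_{ij}f+Q_{ij}\delta_if$ for $j\ne i$. Hence
$$\sum_i\delta_jD_if\le(1+K)\|f\|N^{-1/2},$$
which bounds $[Lf]$. For $w_i=D_if\,(D_ig)^\top$ we get $|w_i|\le[f][g]/N$ and $\sum_i\delta_jw_i\le2(1+K)\|f\|\|g\|/N$. This handles $\tilde\Gamma=\sum_iw_i$, and (A.1) then handles $\Gamma=\sum_i\mathsf E_iw_i$. ∎

**Lemma A.2.** *Let $W=\sum_iw_i$ be real, with $\mathsf E_iw_i=0$, $|w_i|\le aN^{-1/2}$ and $[W]\le a$. Then for $m>0$,*
$$\mathbb E\big[|W|\mathbf 1\{|W|\ge2m\}\big]\le a^2/m+2a\,\varepsilon(\nu_N).$$
*In particular, $\mathbb E|W|\le a(3+2\varepsilon(\nu_N))$.*

*Proof.* Let $\varphi$ be odd, zero on $[0,m]$, one on $[2m,\infty)$ and linear in between. Replacing $\nu_N$ by $\nu_N\mathsf E_i$ changes $\mathbb E[w_i\varphi(W)]$ by at most $2aN^{-1/2}\|\nu_N-\nu_N\mathsf E_i\|_{\rm TV}$. Since $\mathsf E_iw_i=0$, we have $|\mathsf E_i[w_i\varphi(W)]|\le a^2/(mN)$. Summing over $i$ bounds $\mathbb E[W\varphi(W)]$, as required. ∎

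Apply this entrywise to $\tilde\Gamma-\Gamma$ and to $\Phi-P_t\Phi=\sum_iD_i\int_0^tP_r\Phi\,dr$. For smooth $f,g$ and macroscopic $\Phi$ we obtain, uniformly for bounded $t$,
$$\mathbb E|\tilde\Gamma(f,g)-\Gamma(f,g)|=O(N^{-1/2}),\qquad\mathbb E|P_t\Phi-\Phi|=O(N^{-1/2}). \tag{A.2}$$

**Lemma A.3.** *Let $u$ be real and $X$ vector-valued, with $[u]$ and $[X]$ bounded, and let $Y$ be slow. Let $\varphi(x,y)$ be bounded and Lipschitz, with bounded second derivatives in $x$. Then*
$$\mathbb E[(-Lu)\,\varphi(X,Y)]=\mathbb E[\Gamma(u,X)\,\partial_x\varphi(X,Y)]+o(1).$$

*Proof.* Put $h=\varphi(X,Y)$. As in Lemma A.2, the left side equals $\sum_i\mathbb E\,\mathsf E_i[hD_iu]+O(\varepsilon(\nu_N))$. Since $\mathsf E_iD_iu=0$,
$$\mathsf E_i[hD_iu](\sigma)=\mathbb E\big[D_iu(\sigma^{(i)})\,\{h(\sigma^{(i)})-h(\sigma)\}\,\big|\,\sigma\big].$$
The increment of $h$ is
$$(X(\sigma^{(i)})-X(\sigma))^\top\partial_x\varphi(X(\sigma),Y(\sigma))+O\big(N^{-1}+|Y(\sigma^{(i)})-Y(\sigma)|\big).$$
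The main terms sum to $\Gamma(u,X)\partial_x\varphi$. The errors contribute $O(N^{-1/2}+\mathcal I(Y))$. ∎

**Proposition A.4.** *Let $u_N$ and $T_N=-Lu_N$ be smooth and $\mathbb R^d$-valued, and put $\Sigma_N=\Gamma(u_N,T_N)$. Let $Y_N$ be a countable family of slow sequences. Then $(T_N,\Sigma_N)$ is tight. In every subsequential limit $(T,\Sigma,Y)$, the matrix $\Sigma$ is symmetric and positive semidefinite, and $T$ is $\mathcal N(0,\Sigma)$ given $(\Sigma,Y)$.*

*Proof.* By Lemma A.1, $\Sigma_N$ is bounded and slow. By Lemma A.2, $T_N$ is asymptotically uniformly integrable.

Apply Lemma A.3 to each coordinate of $u_N$, with the test function $e^{\mathrm i\xi^\top T_N}\psi(\Sigma_N,Y_N)$. Here $\psi$ is a bounded Lipschitz function of finitely many coordinates. In the limit,
$$\mathbb E\big[Te^{\mathrm i\xi^\top T}\psi(\Sigma,Y)\big]=\mathrm i\,\mathbb E\big[\Sigma\xi\,e^{\mathrm i\xi^\top T}\psi(\Sigma,Y)\big].$$
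Let $\phi$ be the conditional characteristic function of $T$ given $(\Sigma,Y)$. It is $C^1$ because $\mathbb E|T|<\infty$. The display gives $\partial_\xi\phi=-\Sigma\xi\,\phi$ almost surely, first for rational $\xi$ and then for all $\xi$.

Integrating along rays yields $\phi(\xi)=e^{-\xi^\top\Sigma\xi/2}$. Differentiating this and comparing shows that $\Sigma=\Sigma^\top$. Finally, $|\phi|\le1$ forces $\Sigma\succeq0$. ∎

### A.2. Proof of Theorem 2.1

*Part (a).* Put $\gamma_N(s,t)=\Gamma(P_sF,P_tF)$. By Lemma A.1, $\gamma_N$ and its first derivatives are uniformly bounded on compact sets. Hence $\gamma_N$ and $\kappa_N=\gamma_N(\cdot,0)$ are tight.

Both $u_t=\int_0^tP_rF\,dr$ and $-Lu_t=G_N(t)$ are smooth. Apply Proposition A.4 to finitely many $u_t$, including the values of $\gamma_N$ at rational points among the slow variables. In any subsequential limit, the $G(t)$ are jointly centered Gaussian given $(\gamma,Y)$, with cross-covariances
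$$\Sigma(s,t)=\int_0^s\{\gamma(r,0)-\gamma(r,t)\}\,dr .$$

We have $\Sigma(s,t)=\Sigma(t,s)^\top$ and $\gamma(r,s)^\top=\gamma(s,r)$. So almost surely, for all $s,t$,
$$\int_0^s\{\gamma(r,0)-\gamma(r,t)\}\,dr=\int_0^t\{\gamma(0,r)-\gamma(s,r)\}\,dr .$$
Applying $\partial_s\partial_t$ in the sense of distributions gives $\partial_t\gamma=\partial_s\gamma$. Since $\gamma$ is continuous,
$$\gamma(s,t)=\kappa(s+t),\qquad\Sigma(s,t)=\chi(s)+\chi(t)-\chi(s+t). \tag{A.3}$$

In particular, $\kappa(2s)=\gamma(s,s)$ is symmetric and positive semidefinite. The conditional covariance of $G(s)-G(t)$ is
$$2\chi(s+t)-\chi(2s)-\chi(2t)\succeq0. \tag{A.4}$$
Thus $\chi(\cdot)$ is concave and $\kappa$ is nonincreasing. Since (A.3) identifies every subsequential limit, (a) follows.

*Part (b), tightness implies finiteness.* Working coordinatewise, we may take $p=1$. Suppose $F_N-Y_N$ is tight, and pass to a subsequence on which it converges to some $X$, jointly with $\kappa_N$ and $(G_N(t))_{t\in\mathbb N}$. Lemmas A.2 and A.3 give
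$$\mathbb E[G(t)\arctan(X)\,\psi(\kappa)]=\mathbb E\Big[\frac{\chi(t)\,\psi(\kappa)}{1+X^2}\Big].$$
This holds for bounded Lipschitz cylinder functions $\psi$, hence for all bounded measurable $\psi$.

Take $\psi=\mathbf 1\{\chi=\infty\}/(1+\chi(t))$ and let $t\to\infty$. The left side tends to zero, because $\mathbb E[|G(t)|\mid\kappa]\le\chi(t)^{1/2}$. The right side tends to $\mathbb E[\mathbf 1\{\chi=\infty\}/(1+X^2)]$. So $\chi<\infty$.

*Part (b), the decomposition.* Suppose $\chi<\infty$. Then $\eta(t):=\mathbb E[\{\mathrm{tr}(\chi-\chi(t))\}^{1/2}\wedge1]\to0$. Also $\mathbb E\,\mathrm{tr}\,\kappa(t)\to0$, as $\kappa$ is bounded, nonincreasing and integrable.

For integers $s\ge t$, the matrix in (A.4) is at most $\chi-\chi(t)$. Using (A.2) and (A.3), we get
$$\lim_N\mathbb E\big[\big(|G_N(s)-G_N(t)|+|\chi_N(s)-\chi_N(t)|\big)\wedge1\big]\le2\eta(t),$$
$$\lim_N\{\mathcal E(P_sF)+\mathcal E(\chi_N(s))\}=\mathbb E\,\mathrm{tr}\,\kappa(2s).$$
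Choose integers $t_N\to\infty$ so slowly that, for $s=t_N$ and all integers $t\le s$, both relations hold at stage $N$ up to an error $1/s$.

Set $G_N^*=G_N(t_N)$, $\chi_N^*=\chi_N(t_N)$ and $R_N=F_N-G_N^*$. The second relation shows that $R_N$ and $\chi_N^*$ are frozen. The first shows that $(G_N(t),\chi_N(t))$ approximates $(G_N^*,\chi_N^*)$ in probability as $N\to\infty$ and then $t\to\infty$. Since $2\chi(t)-\chi(2t)\to\chi$, part (a) yields
$$(G_N^*,\chi_N^*,\kappa_N,Y_N)\Rightarrow(\chi^{1/2}Z,\chi,\kappa,Y) \tag{A.5}$$
whenever $Y_N$ is slow and $(\kappa_N,Y_N)\Rightarrow(\kappa,Y)$, with $Z$ independent of $(\kappa,Y)$.

*Part (c).* Constants are slow, so $\chi<\infty$. The sequence $R_N-a_N=(F_N-a_N)-G_N^*$ is tight and slow. Take it as $Y_N$ in (A.5). ∎

### A.3. Proofs of Corollaries 2.2 and 2.3 and Theorem 2.4

*Proof of Corollary 2.2.* Let $Y_N=(R_N,\chi_N^*)$, and choose $\rho_N\to0$ with $\mathcal I(Y_N)/\rho_N\to0$. Partition $\mathcal B^N$ according to which cube of a grid of mesh $\rho_N$ contains $Y_N$. Averaging over translates, we can choose the grid so that
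$$b_N:=N^{-1/2}\sum_i\mathbb P(\sigma,\sigma^{(i)}\text{ lie in different cells})=O(\mathcal I(Y_N)/\rho_N)\to0 .$$
Comparing $(\mathbf 1_C\nu_N)\mathsf E_i$ with $\mathbf 1_C(\nu_N\mathsf E_i)$ and summing over $C$ and $i$ gives
$$\sum_C\nu_N(C)\,\varepsilon(\nu_C)\le\varepsilon(\nu_N)+b_N\to0 .$$

Let $r_C$ be a value of $R_N$ on $C$. Let $\chi_C$ be the positive semidefinite matrix nearest to a value of $\chi_N^*$ on $C$. Every $\Phi_N$ that is constant on cells and has $|\Phi_N|\le1$ is slow. So, with $C$ the cell of $\sigma$, (A.5) gives
$$\mathbb E\big[\Phi_N\big(e^{\mathrm i\xi^\top(F_N-r_C)}-e^{-\xi^\top\chi_C\xi/2}\big)\big]\to0 .$$
On each cell, take $\Phi_N$ to be the conjugate phase of the conditional mean of the difference. Then for every $\xi$, the conditional characteristic function of $F_N-r_C$ differs from that of $\mathcal N(0,\chi_C)$ by $o(1)$ in $L^1$. Since $\chi_C$ is tight, integrating in $\xi$ against a Gaussian weight and using Lévy's continuity theorem completes the proof. ∎

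*Proof of Corollary 2.3.* Each $\kappa_N(t)$ is bounded and frozen, so $\kappa$ is deterministic. Work coordinatewise, and let $m_N$ be a median of $F_N$.

For any $r_N\to\infty$, the variables $((F_N-m_N)_\pm/r_N)\wedge1$ are frozen and vanish with probability at least $1/2$. By purity they tend to zero in probability. Thus $F_N-m_N$ is tight and $\chi<\infty$.

Now $R_N-m_N$ is tight, and $\arctan(R_N-m_N)$ is bounded and frozen. By purity, $R_N-a_N\to0$ in probability for some constants $a_N$. Theorem 2.1(b) finishes the proof. ∎

*Proof of Theorem 2.4.* Center $F$, and put $W=F/s$, $u=\int_0^tP_rF\,dr$ and $A=\Gamma(u,F)$. Then $\|u\|\le e^{2Kt}$. Under $\mathbb P_N$ the identity $\mathbb E[(-Lu)h]=\mathbb E\Gamma(u,h)$ is exact, so $\mathbb EA=s^2-\mathbb E[FP_tF]$. The Poincaré inequality and Lemma A.1 give
$$\mathbb E(P_tF)^2\le s^2e^{-2t/\tau},\qquad|\mathbb EA-s^2|\le s^2e^{-t/\tau},\qquad\mathrm{Var}A\le C_K\tau e^{4Kt}/N. \tag{A.6}$$

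By Stein's lemma, $d_W(W,Z)$ is at most the supremum of $|\mathbb E[W\varphi(W)-\varphi'(W)]|$ over $\varphi$ with $|\varphi|,|\varphi'|,|\varphi''|\le2$. By (1.1) and Taylor's formula, with an absolute implied constant,
$$\mathbb E[W\varphi(W)]=s^{-2}\mathbb E[A\varphi'(W)]+s^{-1}\mathbb E[\varphi(W)P_tF]+O(e^{2Kt}s^{-3}N^{-1/2}).$$
Using (A.6) and $s^2\le\tau$, we obtain
$$d_W(W,Z)\le4e^{-t/\tau}+C_K\tau s^{-3}e^{2Kt}N^{-1/2}.$$
Choosing $t$ with $e^{(2K+1/\tau)t}=\sqrt N$ gives the stated bound.

Next, $\mathcal E(F)^2=(\mathbb E[FLF])^2\le s^2\,\mathbb E(LF)^2$, and $\mathbb E(LF)^2=\mathbb E\Gamma(F,-LF)\le1+K$. The last assertion follows from Corollary 2.3 and (A.6), applied to linear combinations of coordinates, by letting $N\to\infty$ and then $t\to\infty$. ∎

## Appendix B. Proofs from Section 3

Primes refer to the parameter $\theta_N+h/\sqrt N$. All estimates are uniform over $|h|\le b$, for fixed $b$. The density of $\mathsf E_i'$ with respect to $\mathsf E_i$ is
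$$\frac{e^{h^\top D_iF}}{\mathsf E_ie^{h^\top D_iF}}=1+h^\top D_iF+O(N^{-1}). \tag{B.1}$$

### B.1. Proof of Theorem 3.1

By passing to subsequences, we may suppose that Assumption 2.2 holds. Then (3.1) gives $\kappa(0)\succ0$, and hence $\chi(t)\succ0$, almost surely.

*The pilot estimator.* By (B.1), the log-pseudolikelihood ratio at $h$ equals
$$-h^\top LF-\tfrac12h^\top\kappa_N(0)h+O(N^{-1/2}).$$
It is concave in $h$, and $LF=O_P(1)$ by Lemmas A.1 and A.2. So the MPLE exists with probability tending to one, and $\tilde h:=\sqrt N(\tilde\theta-\theta_N)=O_P(1)$.

*Changing the parameter of the chain.* By (B.1),
$$L'f-Lf=\Gamma(f,F)h+O([f]N^{-1/2})=O([f]). \tag{B.2}$$
Duhamel's formula reads $P_r'-P_r=\int_0^rP'_{r-v}(L'-L)P_v\,dv$. Together with (B.2) and (A.2), it shows that for macroscopic $\Phi$, uniformly in $r\le t$,
$$\mathbb E\sup_{|h|\le b}|P_r'\Phi-\Phi|=O(N^{-1/2}). \tag{B.3}$$

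*Mean and covariance of a short run.* Let $(X_r)$ be the primed chain started at $\sigma$. Fix $s\le t$ and put $f_r=P_{s-r}F$. Dynkin's formula and (B.2) give
$$F(X_s)=P_sF(\sigma)+\int_0^s\Gamma(f_r,F)(X_r)\,h\,dr+\mathcal M_s+O(N^{-1/2}), \tag{B.4}$$
where $\mathcal M$ is a martingale with jumps of size $O(N^{-1/2})$, occurring at rate $N$. By the Burkholder–Davis–Gundy inequality, $\mathcal M_s$ has bounded fourth moment, uniformly in $\sigma$. By (B.1), its covariance given $\sigma$ is
$$\int_0^sP_r'\big[(\Gamma+\tilde\Gamma)(f_r,f_r)\big](\sigma)\,dr+O(N^{-1/2}).$$

The integral in (B.4) is bounded, and its variance given $\sigma$ is $O(1/N)$. Indeed, for macroscopic $\Phi$, the martingale $v\mapsto P'_{r-v}\Phi(X_v)$ has jumps of size $O(1/N)$ by Lemma A.1.

Combining (B.3), (A.2) and (A.3), we conclude that uniformly in $|h|\le b$,
$$\mathbb E'[F(X_s)\mid\sigma]=P_sF+\chi_N(s)h+o_P(1),$$
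$$\mathrm{Cov}'(F(X_s)\mid\sigma)=2\int_0^s\gamma_N(r,r)\,dr+o_P(1)=\chi_N(2s)+o_P(1).$$

*Conclusion.* Substitute $h=\tilde h$. Given $\sigma$, the $M$ runs are independent with bounded central fourth moments. Chebyshev's inequality therefore gives
$$\hat I/N=\chi_N(t)+o_P(1),\qquad(H(\sigma)-\bar H)/\sqrt N=G_N(t)-\chi_N(t)\tilde h+o_P(1).$$
The pilot error cancels, and
$$\sqrt N(\hat\theta_t-\theta_N)=\chi_N(t)^{-1}G_N(t)+o_P(1). \tag{B.5}$$

Theorem 2.1(a) now gives the limit law. The Wald statistic converges to $G(t)^\top\chi(t)^{-1}G(t)$. This is stochastically dominated by $|Z|^2$, because $2\chi(t)-\chi(2t)\preceq\chi(t)$. If $\chi<\infty$, both of these matrices tend to $\chi$, which proves the remaining claims. ∎

### B.2. Proof of Theorem 3.2

*A least favorable family.* With the notation of (A.5), put
$$\Lambda_h=h^\top G_N^*-\tfrac12h^\top\chi_N^*h=h^\top F-Y_h,\qquad Y_h=h^\top R_N+\tfrac12h^\top\chi_N^*h .$$
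The variable $Y_h$ is slow, uniformly in $|h|\le b$. The limit $\Lambda_h^\infty$ of $\Lambda_h$ satisfies $\mathbb E[e^{\Lambda_h^\infty}\mid\kappa]=1$.

Let $\zeta(x)=(2-x)_+\wedge1$ and $\omega_m(x)=e^x\zeta(x/m)$. The function $\omega_m$ is bounded and Lipschitz. Define
$$w_h=\omega_m(\Lambda_h),\qquad d\nu_{N,h}=\frac{w_h}{\mathbb Ew_h}\,d\nu_N .$$
By (A.5) and Dini's theorem, $\mathbb Ew_h\to1$ uniformly in $|h|\le b$, as $N\to\infty$ and then $m\to\infty$.

To check metastability, let $A$ be an event and $g=\mathbf 1_A-\mathsf E_i'\mathbf 1_A$. Then $|g|\le1$ and $\mathsf E_i[e^{h^\top F}g]=0$. With $\Delta=h^\top(F(\sigma^{(i)})-F(\sigma))$, it follows that
$$|\mathbb E[w_hg]|\le2\sup\omega_m\cdot\|\nu_N-\nu_N\mathsf E_i\|_{\rm TV}+\mathbb E\big|w_h(\sigma^{(i)})-w_h(\sigma)e^{\Delta}\big| .$$
We have $|\Delta|\le b[F]N^{-1/2}\le1$ for large $N$. So the last integrand is at most
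$$C_m|Y_h(\sigma^{(i)})-Y_h(\sigma)|+\frac{e|\Delta|}{m}\,e^{\Lambda_h\wedge(2m+1)} .$$
Take the supremum over $A$, sum over $i$ and divide by $\sqrt N$. Since $\limsup_N\mathbb Ee^{\Lambda_h\wedge(2m+1)}\le1$, we find
$$\limsup_N\sup_{|h|\le b}\ (\mathbb Ew_h)\,\varepsilon'(\nu_{N,h})\le Cb/m .$$
A diagonal argument gives $m=m_N\to\infty$ for which $\varepsilon'(\nu_{N,h})\to0$ and $\mathbb Ew_h\to1$, uniformly on bounded sets of $h$. With probability tending to one, $w_h=e^{\Lambda_h}$ for all $|h|\le b$.

*The lower bound.* Let $\pi=\mathcal N(0,cI)$ and define the continuous nonnegative function
$$\Psi_b(g,S)=\inf_{d\in\mathbb R^p}\int_{|h|\le b}\ell(d-h)\,e^{h^\top g-h^\top Sh/2}\,\pi(dh).$$
The maximal risk is at least the $\pi$-integrated risk. By (A.5) and Fatou's lemma,
$$\liminf_N\mathcal R_{N,b}(T_N)\ge\mathbb E\,\Psi_b(\chi^{1/2}Z,\chi).$$
Since $\ell$ is bounded, $\Psi_b\uparrow\Psi_\infty$ as $b\to\infty$. By Anderson's lemma, the infimum in $\Psi_\infty$ is attained at the Gaussian posterior mean. Using $\mathbb E[e^{\Lambda_h^\infty}\mid\kappa]=1$, we get
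$$\mathbb E\,\Psi_\infty(\chi^{1/2}Z,\chi)=\mathbb E\,\ell\big((\chi+c^{-1}I)^{-1/2}Z\big).$$
Now let $c\to\infty$.

*Attainment.* By (A.3), the limits of $G_N(t)$ and $G_N^*$ are jointly Gaussian given $\kappa$, with cross-covariance $\lim_s\Sigma(t,s)=\chi(t)$.

Let $h_N\to h$. By Le Cam's third lemma, passing from $\nu_N$ to $\nu_{N,h_N}$ preserves the law of $\kappa$ and shifts $G(t)$ by $\chi(t)h$. So (B.5) shows that, under $\nu_{N,h_N}$,
$$\sqrt N(\hat\theta_t-\theta_N)-h_N\Rightarrow\Omega_t^{1/2}Z .$$
Hence $\mathcal R_{N,b}(\hat\theta_t)\to\mathbb E\ell(\Omega_t^{1/2}Z)$. Letting $t\to\infty$ completes the proof. ∎

## Appendix C. Proofs from Sections 4 and 5

*Proof of Proposition 4.1.* Consider the four functions $x\mapsto\mathcal H$ of the $i$-th coordinate that occur in $\nabla_j\nabla_k\mu_i$. Let $\phi_{uv}$, for $u,v\in[0,1]$, be their bilinear interpolation, and let $m_{uv}\propto e^{\phi_{uv}}\varrho$. Then
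$$\partial_um_{uv}(A)=\mathrm{Cov}(\mathbf 1_A,\partial_u\phi),\qquad \partial_u\partial_vm_{uv}(A)=\mathrm{Cov}(\mathbf 1_A,\partial_u\partial_v\phi)+\mathrm{cum}(\mathbf 1_A,\partial_u\phi,\partial_v\phi),$$
where cum is the third joint cumulant. The oscillations of $\partial_u\phi$, $\partial_v\phi$ and $\partial_u\partial_v\phi$ are at most $\delta_{ij}\mathcal H$, $\delta_{ik}\mathcal H$ and $\delta_{ijk}\mathcal H$. Integrating proves the first claim.

The second follows because a mixed increment of $\mathcal H$ in a set $S_0$ of coordinates is at most $2^{|S_0|}\sum_{S\supseteq S_0}|J_S|$. ∎

*Proof of Proposition 4.2.* (a) For $\nu=\mathbb P_N(\cdot\mid C)$ we have $\nu\mathsf E_i\le\nu$ on $C$. So $\|\nu-\nu\mathsf E_i\|_{\rm TV}=\nu\mathsf E_i(C^c)$.

(b) The chain rule gives $\mathrm{KL}(\nu\mathsf E_i\|\mathbb P_N)=\mathrm{KL}(\nu\|\mathbb P_N)-\mathrm{KL}(\nu\|\nu\mathsf E_i)$. By convexity and the Pinsker and Cauchy–Schwarz inequalities, one step of $I+rL$ lowers the divergence by at least $2r\varepsilon(\nu)^2$. Summing and letting $r\to0$ gives $\int_0^T\varepsilon(\nu P_s)^2ds\le\mathrm{KL}(\nu\|\mathbb P_N)/2$. Finally, $\varepsilon^2$ is convex. ∎

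*Proof of Proposition 5.2.* Put $y=J(\sigma-x)$ and $d_i=D_i\sigma_i$. Taylor's formula gives
$$\sigma-x=d+\beta Vy+r,\qquad|r_i|\le Cy_i^2. \tag{C.1}$$
Lemma A.2 applies to $W_k=\sqrt N(Jd)_k$, and $|W_k|\le C\sqrt N$. Integrating its bound in $m$ gives $\mathbb EW_k^2=O(\log N+\varepsilon(\nu_N)\sqrt N)$. Hence $|Jd|^2=o_P(\sqrt N)$.

By (C.1), $(I-\beta JV)y=Jd+Jr$, where $|Jr|\le C|y|^2/\sqrt N=o_P(|y|)$. It follows that $|y|^2=o_P(\sqrt N)$.

The matrix $\tilde U=(I-\beta JV)^{-1}U$ satisfies $\tilde U=U+\beta JV\tilde U$, so its entries are bounded. Multiplying (C.1) by $\tilde U^\top$ gives
$$U^\top(\sigma-x)=\tilde U^\top d+o_P(\sqrt N).$$

The remaining part of $F(\sigma)-F(x)$ is $q=(\sigma-x)^\top y/(2\sqrt N)$, in the first coordinate. By (C.1), $2q=W+o_P(1)$ with $W=-Lq=d^\top y/\sqrt N$. Moreover $\Gamma(q,q)\le|y|^2/N\to0$ in probability. Lemma A.3 and Cauchy–Schwarz then give $\mathbb E[W\arctan W]\to0$, so $q=o_P(1)$.

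We have shown that $F(\sigma)-F(x)=-Lu+o_P(1)$ with $u=\tilde U^\top\sigma/\sqrt N$. Both $u$ and $Lu$ are smooth, and
$$\Gamma(u,-Lu)=N^{-1}\tilde U^\top V(I-\beta JV)\tilde U+o_P(1)\to\Sigma .$$
By Proposition A.4, the limit of $F(\sigma)-F(x)$ is $\mathcal N(0,\Sigma)$ given any slow variables. By Theorem 2.1 it is $\mathcal N(R,\chi)$ given $(\kappa,R)$. So $R=0$ and $\chi=\Sigma$. ∎

*Proof of Proposition 5.3.* We adapt the smoothing argument of Röllin and Ross [28]. Put $t_i=\mu_i(1\mid\sigma)$ and
$$a=N^{-1}\sum_i(1-\sigma_i)t_i,\qquad b=N^{-1}\sum_i\sigma_i(1-t_i).$$
Since $a+b\ge\eta$, the function $\Phi=1/(a+b)$ is bounded and macroscopic. For $|\varphi|\le1$, the variable $(1-\sigma_i)t_i\varphi(S+1)-\sigma_i(1-t_i)\varphi(S)$ has $\mathsf E_i$-mean zero. Multiplying by $\Phi$ and averaging over $i$ gives
$$\mathbb E[\Phi a\,\varphi(S+1)-\Phi b\,\varphi(S)]=O\big(N^{-1}+\varepsilon(\nu_N)N^{-1/2}\big).$$

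Lemma A.2 gives $\mathbb E|a-b|=O(N^{-1/2})$. So $\Phi a$ and $\Phi b$ can both be replaced by $1/2$ at that cost, and therefore
$$\sum_k|\nu_N(S=k)-\nu_N(S=k+1)|=O(N^{-1/2}).$$
The densities of $(S+\xi-a_N)/\sqrt N$ thus have uniformly bounded variation. Being tight, they are relatively compact in $L^1(\mathbb R)$, so weak convergence implies convergence in $L^1$. ∎
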